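\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Mis}{\operatorname{Mis}}
\newcommand{\Size}{\operatorname{Size}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}

\title{Robust sets need not be large:\\
Minimax-optimal prediction under fine-grained distributional shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
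We study prediction sets for a target population that differs from the training population through a covariate shift and a shift in $Y\mid X$ bounded in $f$-divergence. Ai and Ren (2024) proved that a weighted conformal set with an inflated level is valid in this model. We show that their set can be larger than necessary by an unbounded factor, whatever the score. We then construct a set with finite-sample coverage under the same assumptions, whose size exceeds the smallest possible size by at most an explicit remainder. The remainder is a modulus of the divergence ball, evaluated at the squared Hellinger error of a fitted conditional density plus a calibration term. The procedure does not need to know this error. Once the fitting error dominates the calibration term, the remainder is minimax optimal up to a factor that depends only on the coverage level, for every $f$ and every radius. For the Kullback--Leibler and $\chi^2$ divergences, the smallest size cannot in general be reached without randomization.
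\end{abstract}

\section{Introduction}

A prediction set calibrated on one population may lose its coverage on another. Robust predictive inference restores coverage by enlarging the set until it is valid for a whole family of target distributions. The set is useful only if this enlargement is not much greater than the family requires.

Ai and Ren (2024) proposed a family that treats two kinds of shift separately. The covariate distribution may change by any likelihood ratio $w$, while at each $x$ the law of the outcome moves by at most $\rho$ in $f$-divergence. Their method, weighted robust conformal prediction (WRCP), runs weighted conformal prediction at a level raised from $1-\alpha$ to $g_{f,\rho}^{-1}(1-\alpha)$. Their main theorem gives marginal coverage. It leaves open how small a valid set can be, and whether that size can be reached from data. We answer both questions.

\subsection{Two sources of conservativeness}

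\begin{enumerate}
\item[(1)] \emph{Averaging over the covariates.} The worst-case miscoverage at $x$ is a concave function of the training miscoverage at $x$. WRCP applies this function to the average training miscoverage, and so pays the gap in Jensen's inequality.
\item[(2)] \emph{Hard boundaries.} Against a fixed set, the worst-case shift moves mass just across the boundary. If the boundary is random, the shift has to be spread over its possible positions and does less harm.
\end{enumerate}
Neither loss disappears with more data or a better score (Proposition~\ref{prop:gap}). Our procedure removes both.

\subsection{Our contributions}

\begin{enumerate}
\item[(1)] We construct a prediction set that has coverage $1-\alpha$ under the assumptions of Ai and Ren (2024, Theorem 1), both marginally and conditionally on the data with high probability. Its size is at most the optimal size $V^*(P)$ plus a remainder governed by an explicit modulus $\Omega$ (Theorem~\ref{thm:main}). No smoothness or margin condition is imposed.
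\item[(2)] We extend both guarantees to an estimated likelihood ratio (Theorem~\ref{thm:est}).
\item[(3)] We prove a matching lower bound, uniformly in $f$ and $\rho$ (Theorem~\ref{thm:lower}). With Hellinger error $\eps$, the optimal excess size has order $\eps$ for the $\chi^2$ divergence and $1/\log(1/\eps)$ for the Kullback--Leibler (KL) divergence.
\end{enumerate}

\subsection{Related literature}

\paragraph{Prediction sets under distributional shifts.}
The closest work is Ai and Ren (2024), which combines the weighting of Tibshirani et al.\ (2019) with the level inflation of Cauchois et al.\ (2024). Jin et al.\ (2023) and Yin et al.\ (2022) treat conditional shifts with a bounded likelihood ratio. Training-conditional coverage under pure covariate shift is studied by Park et al.\ (2022) and Pournaderi (2026). Our calibration uses upper confidence bounds in place of ranks, following Bates et al.\ (2021) and Angelopoulos et al.\ (2021).

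\paragraph{Prediction sets of optimal size.}
Without a conditional shift, the smallest sets are level sets of the conditional density (Lei and Wasserman, 2014; Sadinle et al., 2019). Li (2026) identifies the finite-sample optimal weighted conformal set and bounds the excess length by the density error. Yang and Jin (2026) obtain asymptotically optimal sizes when the target is one of finitely many observed sources. These results do not cover a divergence ball of unobserved conditional laws.

\paragraph{Distributionally robust learning and testing.}
The dual form of an $f$-divergence ball is standard; see Duchi and Namkoong (2021), who also show that the growth of $f$ governs the rate for estimating a robust risk. Jin et al.\ (2022) use covariate-dependent dual variables to bound counterfactual means. They, and Ji et al.\ (2023), exploit the fact that wrong dual variables still give valid bounds, and we borrow this idea. Levy (2009) and G\"ul and Zoubir (2017) found that minimax tests between KL balls are randomized, which is the testing counterpart of our second source of conservativeness. Expressing rates through a Hellinger modulus goes back to Donoho and Liu (1991). Our lower bound takes the structure-agnostic form of Balakrishnan et al.\ (2023).

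\section{Problem setup}

Let $\cX$ and $\cY$ be standard Borel spaces. We measure the size of a subset of $\cY$ by a probability measure $\mu$, such as normalized length on a bounded range or normalized cardinality. We write $p[h]=\int h\,dp$, and $H^2(p,p')=\int(\sqrt{dp}-\sqrt{dp'})^2$ for the squared Hellinger distance.

The training data are split into two folds. The fitting fold yields an estimate $\hat p_x$ of $p_x:=P_{Y\mid X=x}$ that has a density with respect to $\mu$. We condition on this fold throughout. The calibration fold consists of i.i.d.\ pairs $(X_i,Y_i)_{i=1}^n$ from $P$, and the test pair $(X_{n+1},Y_{n+1})\sim Q$ is independent of both folds.

\subsection{Characterizing the optimal size}

Fix $\rho>0$ and a closed convex function $f$ on $[0,\infty)$ that is finite on $(0,\infty)$ and has $f(1)=0$. Subtracting a multiple of $r-1$ does not change the divergence, so we take $f\ge0$. The variable $r$ always ranges over $\{r\ge0:f(r)<\infty\}$. With $w=dQ_X/dP_X$, define
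\[
\cB(p)=\{q\ll p:\ p[f(dq/dp)]\le\rho\},\qquad
\cP(\rho;P)=\{Q:\ dQ_X=w\,dP_X,\ Q_{Y\mid X=x}\in\cB(p_x)\ \ P_X\text{-a.e.}\}.
\]
A procedure $\hat C$ is \emph{valid at $P$} if
\begin{equation}\label{eq:valid}
\PP\big(Y_{n+1}\in\hat C(X_{n+1})\big)\ge1-\alpha\qquad\text{for every }Q\in\cP(\rho;P).
\end{equation}

A \emph{rule} is a measurable function $\ell:\cX\times\cY\to[0,1]$, and we write $\ell_x=\ell(x,\cdot)$. It defines the set $\{y:\ell(x,y)<U\}$, where $U\sim\Unif(0,1)$ is independent of everything else. Thus $\ell(x,y)$ is the probability that $y$ is left out. Put
\[
\Mis(\ell)=\sup_{Q\in\cP(\rho;P)}\EE_Q\,\ell(X,Y),\qquad
\Size(\ell)=1-\EE_{Q_X}\mu[\ell_X],\qquad
V^*(P)=\inf_{\Mis(\ell)\le\alpha}\Size(\ell).
\]
Every procedure that is valid at $P$ has expected size at least $V^*(P)$, even if it knows $P$. Indeed, the rule $\ell(x,y)=\PP(y\notin\hat C(x))$ has the same miscoverage and the same expected size. We write $V^{\mathrm{det}}(P)$ for the infimum restricted to $\{0,1\}$-valued rules.

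Let $R_p(h)=\sup_{q\in\cB(p)}q[h]$. By Jensen's inequality, $R_p(\ind_A)=\omega(p(A))$, where $\omega(0)=0$, $\omega(1)=1$, and
\begin{equation}\label{eq:omega}
\omega(u)=\max\Big\{z\in[0,1]:\ uf\Big(\frac zu\Big)+(1-u)f\Big(\frac{1-z}{1-u}\Big)\le\rho\Big\},\qquad 0<u<1.
\end{equation}
Joint convexity of the divergence makes $\omega$ concave. It is nondecreasing, continuous on $(0,1]$, and satisfies $\omega(u)>u$ on $(0,1)$. Our rates are expressed through the modulus
\[
\Omega(t)=\sup_{0<u\le1}\ \omega(u)\min\big\{1,\sqrt{t/u}\big\}.
\]
It is nondecreasing, with $\min\{1,\sqrt t\}\le\Omega(t)\le1$ and $\Omega(2t)\le\sqrt2\,\Omega(t)$. For fixed $\rho$, solving \eqref{eq:omega} near zero gives the following orders.
\begin{center}
\begin{tabular}{lll}
\toprule
Divergence & $\omega(u)$ as $u\downarrow0$ & $\Omega(t)$ as $t\downarrow0$\\
\midrule
$\chi^2$ & $\sim\sqrt{\rho u}$ & $\asymp t^{1/2}$\\
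$f(r)\asymp r^k$ at infinity, $k>1$ & $\asymp u^{1-1/k}$ & $\asymp t^{\min\{1/2,\,1-1/k\}}$\\
KL & $\sim\rho/\log(1/u)$ & $\asymp1/\log(1/t)$\\
Total variation, $\rho<1$ & $=u+\rho$ & $\to\rho$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Weighted robust conformal prediction}

In the notation of Ai and Ren (2024), $g_{f,\rho}(\beta)=1-\omega(1-\beta)$ on $(0,1)$. WRCP is weighted split conformal prediction at the miscoverage level $u_\alpha=1-g_{f,\rho}^{-1}(1-\alpha)$, which is strictly below $\alpha$. The next result, proved in Appendix~\ref{app:gap}, measures what it loses.

\begin{proposition}\label{prop:gap}
Let $\cX=\cY=[0,1]$, let $\mu$ and $P_X$ be uniform, and let $w\equiv1$. Fix $\rho>0$ and $\xi\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $f$ and $\alpha$, there is a $P$ with $V^*(P)\le\xi$ at which WRCP has expected size at least $\alpha-u_\alpha$, for every score and every $n$.
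\item[(b)] For the KL divergence and all small enough $\alpha$, there is a $P$ with $V^*(P)\le2\xi$ at which WRCP has expected size at least $1-\xi$, for every score and every $n$. Under this $P$, the outcome is independent of $X$ and has a density bounded below.
\item[(c)] If $f$ is strictly convex and $u\in(0,1/2)$ satisfies $\alpha<\omega(2u)<1$, then
\[
\inf_P\frac{V^*(P)}{V^{\mathrm{det}}(P)}\le2\Big(1-\frac{\omega(u)}{\omega(2u)}\Big)<1.
\]
For the KL divergence, the infimum tends to $0$ as $\alpha\to0$.
\end{enumerate}
\end{proposition}

\section{Methodology}

The worst-case miscoverage is a nonlinear function of each $p_x$, so it cannot be estimated by a sample average. We bound it by a quantity that can.

\begin{definition}[Certified pair]
A pair of measurable functions $\ell:\cY\to[0,1]$ and $L:\cY\to\RR$ is \emph{certified} if there are $\lambda\ge0$ and $\eta\in\RR$ such that
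\begin{equation}\label{eq:cert}
r\,\ell(y)\le L(y)+\lambda\big(f(r)-\rho\big)+\eta(r-1)\qquad\text{for all $r$ and $y$.}
\end{equation}
We write $\mathcal K_B$ for the set of certified pairs with $L\le B$.
\end{definition}

Taking $r=1$ shows that $L\ge0$. Taking $r=(dq/dp)(y)$ and integrating against $p$ shows that
\begin{equation}\label{eq:weak}
R_p(\ell)\le p[L]\qquad\text{for every distribution }p.
\end{equation}
The certificate $L$ that is best for $\hat p_x$ may be huge where $\hat p_x$ is small, and then it is useless for $p_x$. We therefore cap it at a level $B$, penalize its second moment, and let the calibration data choose $B$. Write
\[
\Phi_{k}(L)=L+kL^2/B,
\]
where $B$ is the cap attached to $L$. The procedure has two parameters, a weight cutoff $W\ge1$ and a failure probability $\delta\in(0,\alpha)$. Let $\bar w=w\ind\{w\le W\}$.

\paragraph{Step 1: candidates.}
Enumerate as $(B_j,\nu_j)_{j=1}^M$ the pairs in which $B_j\in[4,26n]$ is a power of two and $\nu_j\in\{i/(n\alpha):i=1,\dots,n\}$. Thus $M\le n\log_2(26n)$. If $w(x)\le W$, let $(\ell_{j,x},L_{j,x})$ come within $1/n$ of the supremum\footnote{The objective is continuous on $\mathcal K_{B_j}$, viewed as a subset of the separable space $L_1(\mu)^2$. Taking the first suitable member of a countable dense subfamily makes the choice measurable in $x$.}
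\begin{equation}\label{eq:design}
\sup_{(\ell,L)\in\mathcal K_{B_j}}\ \mu[\ell]-\nu_j\,\hat p_x[\Phi_2(L)].
\end{equation}
If $w(x)>W$, let $\ell_{j,x}=L_{j,x}=0$. Add a candidate $\ell_0=L_0=0$, which always outputs $\cY$.

\paragraph{Step 2: evaluation.}
Let $t_n=W\log(4M/\delta)/n$ and $Z_{ij}=\bar w(X_i)L_j(X_i,Y_i)$. Put $\hat R_0=\hat S_0=0$, and for $j\ge1$ put
\[
\hat R_j=\frac1n\sum_{i=1}^n\Big(Z_{ij}+\frac{Z_{ij}^2}{2WB_j}\Big)+2B_jt_n,\qquad
\hat S_j=\frac1n\sum_{i=1}^n\bar w(X_i)\,\mu[\ell_{j,X_i}].
\]

\paragraph{Step 3: mixing.}
Let the probability vector $\hat\pi$ maximize $\sum_j\pi_j\hat S_j$ subject to $\sum_j\pi_j\hat R_j\le\alpha-\delta$. Output
\begin{equation}\label{eq:set}
\hat C(x)=\{y:\hat\ell(x,y)<U\},\qquad\text{where }\hat\ell=\sum_{j=0}^M\hat\pi_j\ell_j.
\end{equation}

The following theorem is our main result. Its proof is in Appendix~\ref{app:upper}.

\begin{theorem}[Coverage and size with known covariate shift]\label{thm:main}
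Let $f$, $\rho$, $P$, $w$ and $\hat p$ be arbitrary, and put
\[
\eps^2=\EE_{Q_X}H^2(p_X,\hat p_X),\qquad t=\eps^2+t_n.
\]
\begin{enumerate}
\item[(a)] The set \eqref{eq:set} satisfies the coverage guarantee \eqref{eq:valid}.
\item[(b)] With probability at least $1-\delta$ over the calibration fold, $\Mis(\hat\ell)\le\alpha$ and
\[
\Size(\hat\ell)\le V^*(P)+\frac{c_0}{\alpha}\Big\{\Omega(t)+Q_X(w>W)+\delta\Big\},
\]
where $c_0$ is an absolute constant. One may take $c_0=640$.
\item[(c)] If $p_x\ge\underline p\,\mu$ for some $\underline p>0$ and $P_X$-almost all $x$, then $\Omega(t)$ in (b) may be replaced by $\min\{\Omega(t),(t/\underline p)^{1/2}\}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Asymptotic optimality]
Suppose that $f(r)/r\to\infty$, as for KL and $\chi^2$. Then $\omega(0+)=0$ by \eqref{eq:omega}. Since $\Omega(t)\le\max\{\omega(u),\sqrt{t/u}\}$ for every $u$, also $\Omega(0+)=0$. Take $W=\sqrt n$ and $\delta=\alpha/n$. For every $P$ and $w$, the expected size of \eqref{eq:set} then converges to $V^*(P)$ whenever $\eps\to0$ in probability. Under the condition in (c), this holds for every $f$, including total variation.
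\end{remark}

\begin{remark}[Shape of the candidates]
Problem \eqref{eq:design} is a convex program in $(\ell,L,\lambda,\eta)$. Given the two scalars $\lambda$ and $\eta$, it separates over $y$. Without the cap and the penalty, and for differentiable $f$, its first-order condition sets $\ell(y)$ to $\eta+\lambda f'\big(1/(\nu\hat p(y\mid x))\big)$ clipped to $[0,1]$. For KL, the inclusion probability is therefore a clipped affine function of the log density.
\end{remark}

\subsection{Estimating the covariate shift}

Suppose now that the procedure is run with an estimate $\hat w\ge0$ in place of $w$. The estimate is fitted without the calibration fold or the test pair, and we condition on it.

\begin{theorem}\label{thm:est}
Let $\bar w=\hat w\ind\{\hat w\le W\}$, and put
\[
\zeta_+=\EE_P(w-\hat w)_+,\qquad \zeta=\EE_P|w-\bar w|,\qquad
t=\EE_P\big[\bar w(X)H^2(p_X,\hat p_X)\big]+t_n.
\]
The set \eqref{eq:set} has coverage at least $1-\alpha-\zeta_+$ under every $Q\in\cP(\rho;P)$. With probability at least $1-\delta$,
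\[
\Mis(\hat\ell)\le\alpha+\zeta_+\qquad\text{and}\qquad
\Size(\hat\ell)\le V^*(P)+\frac{c_0}{\alpha}\big\{\Omega(t)+\zeta+\delta\big\}.
\]
The improvement in Theorem~\ref{thm:main}(c) also applies.
\end{theorem}

If $\EE_P\hat w=1$, then $\zeta_+=\frac12\EE_P|\hat w-w|$. This is the coverage loss in Ai and Ren (2024, Theorem 2) without its factor $g'_{f,\rho}(g_{f,\rho}^{-1}(1-\alpha))$.

\subsection{A matching lower bound}

No procedure can improve on the modulus $\Omega$. This remains true for procedures that know $\eps$, aim only at marginal coverage, and are valid only near $\hat p$.

\begin{theorem}\label{thm:lower}
Let $\cX=\cY=[0,1]$, let $\mu$ and $P_X$ be uniform, and let $w\equiv1$. For every $f$, $\rho$, $\alpha$, $n$ and $\eps\in(0,1]$, there are a conditional density $\hat p$ and a finite family $\mathcal F$ of distributions, each with $\EE H^2(p_X,\hat p_X)\le\eps^2$, for which the following holds. Every procedure $\hat C$ that uses $n$ observations and is valid at each $P\in\mathcal F$ satisfies
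\[
\max_{P\in\mathcal F}\Big\{\EE\,\mu\big(\hat C(X_{n+1})\big)-V^*(P)\Big\}\ge\frac{\min\{\alpha,1-\alpha\}}{48}\,\Omega(\eps^2).
\]
The procedure may be randomized and may depend on $\hat p$ and $\mathcal F$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In this setting, take $W=1$ and $\delta=\alpha/n$ with $n\ge2$, so that $t_n\asymp\log(n/\alpha)/n$. Whenever $\eps^2\ge t_n$, Theorem~\ref{thm:main} bounds the expected excess size by a constant times $\Omega(\eps^2)/\alpha$. The two bounds then agree up to a factor that depends on $\alpha$ alone.

\section{Application: sensitivity analysis of individual treatment effects}

Let $T$ be a binary treatment with propensity score $e(x)\in(0,1)$ and potential outcomes $Y(0),Y(1)$. For a control unit, $Y(0)$ is observed, so a prediction set for $Y(1)$ translates into one for the individual effect. Take $P$ and $Q$ to be the laws of $(X,Y(1))$ given $T=1$ and given $T=0$, respectively. Then
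\[
w(x)=\frac{1-e(x)}{e(x)}\cdot\frac{\PP(T=1)}{\PP(T=0)}.
\]
Under their $(f,\rho)$-selection condition, Jin et al.\ (2022, Lemma 1) show that $D_f(Q_{Y\mid X}\,\|\,P_{Y\mid X})\le\rho$ almost surely. This is the reduction used by Ai and Ren (2024), and Theorems~\ref{thm:main} and~\ref{thm:est} apply to it with the treated units as training data. Optimality here is relative to the divergence ball. The selection condition contains a second, reversed constraint, which neither WRCP nor our procedure uses.

\section{Discussion}

We have given a valid procedure for the fine-grained shift model that approaches the smallest possible size at the best possible rate. The results have several limits. The size bounds require a finite measure $\mu$. The upper and lower bounds differ in their dependence on $\alpha$, and we match them only for $\eps^2\gtrsim\log(n/\alpha)/n$. The constants are not optimized and we report no experiments, so WRCP may give smaller sets when $n$ is small or $\hat p$ is poor. Finally, Theorem~\ref{thm:est} is of first order in the error of $\hat w$, and we leave a doubly robust version open.

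\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
\item Ai, J. and Ren, Z. (2024). Not all distributional shifts are equal: Fine-grained robust conformal inference. arXiv:2402.13042.
\item Angelopoulos, A. N., Bates, S., Cand\`es, E. J., Jordan, M. I., and Lei, L. (2021). Learn then test: Calibrating predictive algorithms to achieve risk control. arXiv:2110.01052.
\item Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Bates, S., Angelopoulos, A., Lei, L., Malik, J., and Jordan, M. I. (2021). Distribution-free, risk-controlling prediction sets. \emph{Journal of the ACM}, 68(6).
\item Cauchois, M., Gupta, S., Ali, A., and Duchi, J. C. (2024). Robust validation: Confident predictions even when distributions shift. \emph{Journal of the American Statistical Association}, 119.
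\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{The Annals of Statistics}, 19(2).
\item Duchi, J. C. and Namkoong, H. (2021). Learning models with uniform performance via distributionally robust optimization. \emph{The Annals of Statistics}, 49(3).
\item G\"ul, G. and Zoubir, A. M. (2017). Minimax robust hypothesis testing. \emph{IEEE Transactions on Information Theory}, 63(9).
\item Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\item Jin, Y., Ren, Z., and Cand\`es, E. J. (2023). Sensitivity analysis of individual treatment effects: A robust conformal inference approach. \emph{Proceedings of the National Academy of Sciences}, 120(6).
\item Jin, Y., Ren, Z., and Zhou, Z. (2022). Sensitivity analysis under the $f$-sensitivity models: a distributional robustness perspective. arXiv:2203.04373.
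\item Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. \emph{Journal of the Royal Statistical Society, Series B}, 76(1).
\item Levy, B. C. (2009). Robust hypothesis testing with a relative entropy tolerance. \emph{IEEE Transactions on Information Theory}, 55(1).
\item Li, Z. (2026). Finite-sample optimal conformal prediction sets under covariate shift. arXiv:2610.37866.
\item Park, S., Dobriban, E., Lee, I., and Bastani, O. (2022). PAC prediction sets under covariate shift. In \emph{International Conference on Learning Representations}.
\item Pournaderi, M. (2026). Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456.
\item Sadinle, M., Lei, J., and Wasserman, L. (2019). Least ambiguous set-valued classifiers with bounded error levels. \emph{Journal of the American Statistical Association}, 114.
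\item Tibshirani, R. J., Barber, R. F., Cand\`es, E. J., and Ramdas, A. (2019). Conformal prediction under covariate shift. In \emph{Advances in Neural Information Processing Systems}, 32.
\item Yang, Y. and Jin, Y. (2026). Multi-distribution robust conformal prediction. arXiv:2601.02998.
\item Yin, M., Shi, C., Wang, Y., and Blei, D. M. (2022). Conformal sensitivity analysis for individual treatment effects. \emph{Journal of the American Statistical Association}.
\end{list}
\endgroup

\appendix
\section{Auxiliary lemmas}

The first two lemmas are standard, and we include their proofs for completeness. For $\lambda\ge0$, $\eta\in\RR$ and $z\in[0,1]$, let
\[
G(z,r)=rz-\lambda(f(r)-\rho)-\eta(r-1),\qquad \Lambda(z)=\sup_rG(z,r).
\]
The function $\Lambda$ is nondecreasing and lower semicontinuous, and $\Lambda(z)\ge G(z,1)=z+\lambda\rho$.

\begin{lemma}[Duality]\label{lem:dual}
For every $p$, every measurable $\ell:\cY\to[0,1]$ and every $\xi>0$, there are $\lambda\in[0,1/\rho]$ and $\eta\in[0,1]$ such that $p[\Lambda(\ell)]\le\min\{1,R_p(\ell)+\xi\}$. For such multipliers, $G(z,r)\le r+2$ and $\Lambda(0)\le2$.
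\end{lemma}

\begin{proof}
Round $\ell$ up to a finite grid in $[0,1]$ of mesh at most $\xi$, and call the result $\ell^+$. Let $z_k$ be the values that $\ell^+$ takes with probability $a_k>0$ under $p$. By Jensen's inequality,
\[
R_p(\ell^+)=\sup\Big\{\sum_ka_kr_kz_k:\ \sum_ka_kf(r_k)\le\rho,\ \sum_ka_kr_k=1\Big\}.
\]
The point $r\equiv1$ satisfies Slater's condition. Hence there are multipliers with $p[\Lambda(\ell)]\le p[\Lambda(\ell^+)]=R_p(\ell^+)\le R_p(\ell)+\xi$.

We have $\Lambda(z)=\lambda\rho+z+\chi(z-\eta)$, where $\chi(v)=\sup_r\{(r-1)v-\lambda f(r)\}$ is convex and minimized at $0$. Projecting $\eta$ onto $[0,1]$ therefore does not increase $\Lambda$. If $p[\Lambda(\ell)]>1$, switch to $(\lambda,\eta)=(0,1)$, for which $\Lambda\equiv1$. Now $\lambda\rho\le p[\Lambda(\ell)]\le1$. The last two claims follow from $G(z,r)\le rz+\lambda\rho+\eta$.
\end{proof}

\begin{lemma}\label{lem:select}
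For every rule $\ell$, the map $x\mapsto R_{p_x}(\ell_x)$ is measurable, and $\Mis(\ell)=\EE_{Q_X}R_{p_X}(\ell_X)$.
\end{lemma}

\begin{proof}
Let $h$ range over the countably many positive rational-valued step functions on regular grids of $[0,1]$, and let $dq_{x,h}\propto h(\ell_x)\,dp_x$. Given $q\in\cB(p_x)$, first average $dq/dp_x$ over the events on which $\ell_x$ lies in a given grid cell. Then mix it with the constant $1$, which makes it positive and its divergence strictly less than $\rho$. Finally perturb its values to rationals and renormalize. Each step changes $q[\ell_x]$ by as little as we like and stays in the ball.

Thus $R_{p_x}(\ell_x)$ is the supremum of $q_{x,h}[\ell_x]$ over those $h$ with $q_{x,h}\in\cB(p_x)$, and it is measurable. Choosing at each $x$ the first such $h$ that comes within $\xi$ of the supremum defines a member of $\cP(\rho;P)$. This proves ``$\ge$'', and ``$\le$'' is immediate.
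\end{proof}

\begin{lemma}[Change of measure]\label{lem:hell}
If $0\le L\le B$ and $k\ge0$, then for all $p$ and $p'$,
\[
p[\Phi_k(L)]\le p'[\Phi_{k+1}(L)]+(k+1)(k+2)B\,H^2(p,p').
\]
\end{lemma}

\begin{proof}
Work with densities, and let $v=\sqrt p-\sqrt{p'}$ and $F=\Phi_k(L)$. Then $0\le F\le(k+1)L\le(k+1)B$, so
\[
F\,(p-p')=2Fv\sqrt{p'}+Fv^2\le\frac{L^2}{B}\,p'+(k+1)^2Bv^2+(k+1)Bv^2.
\]
Integrating gives the claim.
\end{proof}

The next lemma is the reason that one modulus governs every $f$.

\begin{lemma}\label{lem:pen}
Let $t\in(0,1]$, $\Omega=\Omega(t)$, $b\ge\Omega/t$ and $\psi(r)=\min\{r,r^2/b\}$. Then $1/b\le\Omega\le1$, and there are $\lambda_0\ge0$ and $\eta_0\in\RR$ such that
\[
\psi(r)\le10\,\Omega+\lambda_0(f(r)-\rho)+\eta_0(r-1)\qquad\text{for all }r.
\]
\end{lemma}

\begin{proof}
Since $\Omega^2\ge t$, we have $1/b\le t/\Omega\le\Omega$. In particular, $\psi(r)\le4\Omega$ for $r\le2$.

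Let $d_0$ be the largest $d\in(0,1]$ with $f(1-d)\le\rho$. Fix $r>2$, and put
\[
h=\frac{f(r)}\rho+\frac{r-1}{d_0}>1,\qquad u=\frac1{2h}<\frac12,\qquad d=\frac{u(r-1)}{1-u}.
\]
Then $uf(r)\le\rho/2$ and $u(r-1)\le d_0/2$, so $d\le d_0$. By convexity, $(1-u)f(1-d)\le(1-u)\rho d/d_0\le\rho/2$. Since $1-ur=(1-u)(1-d)$, the value $z=ur$ is feasible in \eqref{eq:omega}. Hence $ur\le\omega(u)$, and
\[
u\,\psi(r)\le\min\Big\{\omega(u),\frac{\omega(u)^2}{ub}\Big\}\le\Omega.
\]
The last step uses $\omega(u)\le\Omega$ when $u\le t$, and $\omega(u)^2/u\le\Omega^2/t\le b\,\Omega$ when $u>t$. So $\psi(r)\le2\Omega h$. Combining the two ranges of $r$,
\begin{equation}\label{eq:psi}
\psi(r)\le4\Omega+2\Omega\Big\{\frac{f(r)}\rho+\frac{(r-1)_+}{d_0}\Big\}\qquad\text{for all }r.
\end{equation}

If $1-r>d_0$, convexity gives $f(r)\ge f(1-d')(1-r)/d'>\rho(1-r)/d'$ for every $d'\in(d_0,1-r]$, so $1-r\le d_0f(r)/\rho$. Thus $(1-r)_+/d_0\le1+f(r)/\rho$ for all $r$. Substituting $(r-1)_+=(r-1)+(1-r)_+$ in \eqref{eq:psi} proves the lemma with $\lambda_0=4\Omega/\rho$ and $\eta_0=2\Omega/d_0$.
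\end{proof}

\begin{lemma}[Cost of the cap and the penalty]\label{lem:reg}
For every $p$, every measurable $\ell:\cY\to[0,1]$ and every $\nu\in(0,1/\alpha]$, there is a pair $(\ell',L)\in\mathcal K_B$ with
\[
\mu[\ell']-\nu\,p[\Phi_3(L)]\ge\mu[\ell]-\nu R_p(\ell)-\kappa/\alpha
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $t\in(0,1]$, $B\ge13\,\Omega(t)/t$, and $\kappa=78\,\Omega(t)$;
\item[(b)] $p\ge\underline p\,\mu$, $B\ge4$, and $\kappa=10/(\underline pB)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Omega=\Omega(t)$ and $b=B/13$. Take $(\lambda,\eta)$ from Lemma~\ref{lem:dual} with $\xi=\Omega$, and $\psi,\lambda_0,\eta_0$ from Lemma~\ref{lem:pen}. Define
\[
\ell'=\ell,\qquad \tilde L(y)=\sup_r\{G(\ell(y),r)-\psi(r)\},\qquad L=\tilde L+10\Omega.
\]
By Lemma~\ref{lem:pen}, the pair $(\ell,L)$ satisfies \eqref{eq:cert} with multipliers $(\lambda+\lambda_0,\eta+\eta_0)$.

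Fix $y$ and $r$, let $v=G(\ell(y),r)-\psi(r)$, and recall that $G\le r+2$. If $r\ge b$, then $\psi(r)=r$ and $v\le2$. If $r<b$, then $\psi(r)=r^2/b$ and $(v-2)_+\le r$. In both cases, $v\le b+2$ and $v+(v-2)_+^2/b\le G(\ell(y),r)$. Taking suprema over $r$ gives
\[
\tilde L\le b+2,\qquad \tilde L+(\tilde L-2)_+^2/b\le\Lambda(\ell).
\]
Since $b\ge1$, we get $L\le b+12\le B$. Moreover, $0\le L\le(\tilde L-2)_++12$, so
\[
\Phi_3(L)\le\tilde L+10\Omega+\frac{6(\tilde L-2)_+^2+864}{13b}\le\Lambda(\ell)+77\,\Omega.
\]
Hence $p[\Phi_3(L)]\le R_p(\ell)+78\Omega$, which suffices because $\nu\le1/\alpha$.

(b) Let $r_0=1/(\nu\underline p)$. If $B<2+r_0$, then $r_0>B/2$, so $\nu<2/(\underline pB)$. The pair $\ell'=L\equiv1$ is certified by $(\lambda,\eta)=(0,1)$. Its value is at least $1-2\nu\ge1-4/(\underline pB)$, which suffices.

Suppose now that $B\ge2+r_0$, and take $(\lambda,\eta)$ from Lemma~\ref{lem:dual} with $\xi=1/(\underline pB)$. Let $z_0$ be the largest $z\in[0,1]$ with $\Lambda(z)\le\Lambda(0)+r_0z$. Put $\ell'=\min\{\ell,z_0\}$ and $L=\Lambda(\ell')$. This pair is certified, with $L\le2+r_0\le B$ and $p[L]\le1$. By the choice of $z_0$, we have $\Lambda(\ell)-L\ge r_0(\ell-\ell')$. Therefore
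\[
\mu[\ell-\ell']\le\frac{p[\ell-\ell']}{\underline p}\le\nu\,p[\Lambda(\ell)-L]\le\nu\big(R_p(\ell)+\xi-p[L]\big).
\]
Finally, $3\nu\,p[L^2]/B\le3\nu(2+r_0)/B\le9/(\alpha\underline pB)$, since $\underline p\le1$. Adding the two bounds proves the claim.
\end{proof}

\section{Technical proofs}

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

With $w\equiv1$, WRCP is split conformal prediction at miscoverage level $u_\alpha$. Its miscoverage under $P$ is therefore at most $u_\alpha$. Write $s$ for its expected size.

(a) Let $p_x=\mu$ for $x<\alpha$ and $p_x=\Unif[0,\xi]$ otherwise. The set $[0,\xi]$ can miss only when $X<\alpha$, so $V^*(P)\le\xi$. On $\{X<\alpha\}$, the conditional coverage of any set under $P$ equals its size. Hence $u_\alpha\ge\alpha-s$.

(b) For KL, $\omega(u_\alpha)=\alpha$, and $u_\alpha\to0$ as $\alpha\to0$. Let $u=u_\alpha/\xi$ and $p_x=(1-u)\Unif[0,\xi]+u\mu$ for all $x$. Then $u_\alpha\ge u(1-s)$, so $s\ge1-\xi$. The rule $\ell=(\alpha/\omega(u))\ind\{y>\xi\}$ has $\Mis(\ell)\le\alpha$ and size at most $\xi+1-\omega(u_\alpha)/\omega(u_\alpha/\xi)$. The ratio tends to $1$ because $\omega(v)\sim\rho/\log(1/v)$ as $v\downarrow0$.

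(c) Put $z=\omega(2u)$ and $\tau=z-\omega(u)$. Since $\omega$ is concave and $z<\omega(1)$, we have $\tau>0$. Partition $\cY$ into intervals $A_0,A_1,A_2$ of lengths $d$, $m$ and $1-d-m$, where $m=\tau/4$ and $0<d\le1/4$. Let $p$ spread the masses $1-2u$, $u$ and $u$ uniformly over them. Define
\[
F(\theta)=\max_{q\in\cB(p)}\{(1-\theta)q(A_1)+q(A_2)\}.
\]
This is a maximum over a compact set of probability vectors on three points, and $F(0)=z$. At $\theta=0$, every maximizer has $q(A_1)=q(A_2)=z/2$. Otherwise, equalizing the two masses would strictly lower the divergence, and their sum $z<1$ could then be increased. Danskin's theorem gives $F'(0+)=-z/2$.

For small $\theta>0$, let $\gamma=\alpha/F(\theta)<1$. Take $p_x=p$ for $x<\gamma$ and $p_x=\Unif(A_0)$ otherwise. Always include $A_0$, and include $A_1$ with probability $\theta$ when $x<\gamma$. This rule has worst-case miscoverage $\gamma F(\theta)=\alpha$, so $V^*(P)\le d+\gamma\theta m$.

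Now let a fixed set $C\subseteq\cY$ contain fractions $a_1$ and $a_2$ of $A_1$ and $A_2$. Then
\[
R_p(\ind_{C^c})\ge\omega\big((2-a_1-a_2)u\big)\ge z-a_1\tau-a_2z\ge z-\frac\tau m\,\mu(C).
\]
The middle inequality compares a concave and an affine function on $[0,1]^2$, and it holds at the four corners. The last uses $\tau\mu(A_2)/m\ge2$. By Lemma~\ref{lem:select}, it follows that $V^{\mathrm{det}}(P)\ge m(\gamma z-\alpha)/\tau=m\gamma(z-F(\theta))/\tau$. Letting $d\downarrow0$ and then $\theta\downarrow0$ bounds the infimum of the ratio by $2\tau/z$, as claimed.

By joint convexity, the left side of the constraint in \eqref{eq:omega} at $(u,z/2)$ is at most half its value at $(2u,z)$, and so at most $\rho/2$. Hence $\omega(u)>z/2$, that is, $2\tau/z<1$. For KL, choose $u$ with $\omega(2u)=2\alpha$. Then $\omega(u)/\omega(2u)\to1$ as $\alpha\to0$. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:est}}\label{app:upper}

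When $\hat w=w$, we have $\zeta_+=0$, $\zeta=Q_X(w>W)$ and $\bar w\le w$. It therefore suffices to prove Theorem~\ref{thm:est}. Expectations are under $P$, and $\hat\EE$ denotes the calibration average. Let $\Gamma=\log(4M/\delta)\ge1$, so that $t\ge t_n\ge1/n$.

\paragraph{Step (I): coverage.}
Fix $j\ge1$, and put
\[
b=WB_j,\qquad Z=\bar wL_j\in[0,b],\qquad \tilde Z=Z+Z^2/(2b).
\]
Applying $e^{-v-v^2}\le1-v$ at $v=Z/(2b)\in[0,1/2]$ gives $\EE e^{-\tilde Z/(2b)}\le e^{-\EE Z/(2b)}$. By Markov's inequality, with probability at least $1-e^{-\Gamma}$,
\begin{equation}\label{eq:ucb}
\EE[\bar wL_j]\le\hat\EE\tilde Z+2b\Gamma/n=\hat R_j.
\end{equation}
Suppose that \eqref{eq:ucb} holds for all $j$. The rule $\hat\ell$ takes values in $[0,1]$ and vanishes where $\hat w>W$. By \eqref{eq:weak} and the convexity of $R_p$,
\[
\Mis(\hat\ell)\le\EE\big[\bar wR_{p_X}(\hat\ell_X)\big]+\zeta_+
\le\sum_j\hat\pi_j\EE[\bar wL_j]+\zeta_+\le\alpha-\delta+\zeta_+.
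\]
The complementary event has probability at most $\delta/4$. Averaging over the data proves the marginal coverage claim.

\paragraph{Step (II): reduction to a population program.}
The size bounds are trivial if $t>1$ or $\zeta>1$, so assume $t\le1$ and $\zeta\le1$. Then $\EE\bar w\le2$. Put $S_0=\bar R_0=0$, and for $j\ge1$ put
\[
S_j=\EE\big[\bar w\,\mu[\ell_{j,X}]\big],\qquad \bar R_j=\EE[\bar w\,\Phi_1(L_j)]+7B_jt_n.
\]
Let $\theta=2/(9b)$. Since $\tilde Z\le3Z/2$, we have $\theta\tilde Z\le1$ and $\theta\tilde Z^2\le Z^2/(2b)$. Using $e^v\le1+v+v^2$ on $[0,1]$ and Markov's inequality, with probability at least $1-e^{-\Gamma}$,
\[
\hat\EE\tilde Z\le\EE\tilde Z+\theta\,\EE\tilde Z^2+\frac{\Gamma}{n\theta}\le\EE[Z+Z^2/b]+\tfrac92B_jt_n.
\]
As $Z^2/b\le\bar wL_j^2/B_j$, this gives $\hat R_j\le\bar R_j$.

The summands of $\hat S_j$ lie in $[0,W]$ and have variance at most $2W$. By Bernstein's inequality, $|\hat S_j-S_j|\le2\sqrt{t_n}+t_n\le3\sqrt t$ with probability at least $1-2e^{-\Gamma}$.

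These bounds and \eqref{eq:ucb} hold for all $j$ with probability at least $1-4Me^{-\Gamma}=1-\delta$. On that event, every probability vector $\pi$ with $\sum_j\pi_j\bar R_j\le\alpha-\delta$ is feasible in Step 3 of the procedure. Hence
\begin{equation}\label{eq:lp}
1-\Size(\hat\ell)\ge\sum_j\hat\pi_jS_j-\zeta\ge S^\circ-6\sqrt t-\zeta,
\qquad S^\circ:=\max_\pi\Big\{\sum_j\pi_jS_j:\sum_j\pi_j\bar R_j\le\alpha-\delta\Big\}.
\end{equation}

\paragraph{Step (III): the candidates nearly maximize the Lagrangian.}
Fix a rule $\ell$ with $\Mis(\ell)\le\alpha$, and let $s=1-\Size(\ell)$. Fix a power of two $B\in[4,26n]$ for which Lemma~\ref{lem:reg} applies to almost every $p_x$ with the same constant $\kappa$.

Consider a candidate $j$ with $B_j=B$ and a point $x$ with $\hat w(x)\le W$. Write $H_x=H(p_x,\hat p_x)$, and let $(\ell',L)$ be the pair that Lemma~\ref{lem:reg} provides for $(p_x,\ell_x,\nu_j)$. Then
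\begin{align*}
\mu[\ell_{j,x}]-\nu_jp_x[\Phi_1(L_{j,x})]
&\ge\mu[\ell_{j,x}]-\nu_j\hat p_x[\Phi_2(L_{j,x})]-6\nu_jBH_x^2\\
&\ge\mu[\ell']-\nu_j\hat p_x[\Phi_2(L)]-6\nu_jBH_x^2-1/n\\
&\ge\mu[\ell']-\nu_jp_x[\Phi_3(L)]-18\nu_jBH_x^2-1/n\\
&\ge\mu[\ell_x]-\nu_jR_{p_x}(\ell_x)-(\kappa+18BH_x^2)/\alpha-1/n.
\end{align*}
The first and third lines use Lemma~\ref{lem:hell}, the second uses \eqref{eq:design}, and the fourth uses Lemma~\ref{lem:reg}.

The two ends of this chain are measurable in $x$. Multiply them by $\bar w(x)$ and integrate against $P_X$. We have $\EE[\bar w\mu[\ell_X]]\ge s-\zeta$, and $\EE[\bar wR_{p_X}(\ell_X)]\le\alpha+\zeta$ by Lemma~\ref{lem:select}. Therefore
\begin{equation}\label{eq:lag}
S_j-\nu_j\bar R_j\ge s-\nu_j\alpha-\mathcal E,\qquad
\mathcal E:=\frac{2\kappa+18Bt+2\zeta+2/n}{\alpha}.
\end{equation}

\paragraph{Step (IV): conclusion.}
By linear programming duality,
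\[
S^\circ=\min_{\nu\ge0}\ \max_{0\le j\le M}\{S_j-\nu\bar R_j+\nu(\alpha-\delta)\}.
\]
If $\nu\ge1/\alpha$, the term $j=0$ is at least $1-\delta/\alpha\ge s-\delta/\alpha$. Otherwise, choose $j$ with $B_j=B$ and $\nu\le\nu_j\le\nu+1/(n\alpha)$. Since $\bar R_j\ge0$, inequality \eqref{eq:lag} shows that this term is at least $s-\mathcal E-1/n-\delta/\alpha$. Insert this in \eqref{eq:lp}, use $1/n\le\sqrt t$, and take the infimum over $\ell$:
\[
\Size(\hat\ell)\le V^*(P)+\frac{2\kappa+18Bt+9\sqrt t+3\zeta+\delta}{\alpha}.
\]

Since $1\le\Omega(t)/t\le n$, the grid contains a $B$ between $13\Omega(t)/t$ and $26\Omega(t)/t$. For this $B$, Lemma~\ref{lem:reg}(a) gives $2\kappa+18Bt+9\sqrt t\le633\,\Omega(t)$.

If $p_x\ge\underline p\mu$, we may assume $t\le\underline p$, since the bound is otherwise trivial. The grid then contains a $B$ between $4(\underline pt)^{-1/2}$ and $8(\underline pt)^{-1/2}$. For this $B$, Lemma~\ref{lem:reg}(b) gives $2\kappa+18Bt+9\sqrt t\le158\,(t/\underline p)^{1/2}$. \qed

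\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step (I): two close probabilities with distant worst cases.}
The supremum defining $\Omega(\eps^2)$ is attained at some $u_*\in[\eps^2,1]$. Write $u_*=\sin^2\theta_*$ with $0<\theta_*\le\frac\pi2\sqrt{u_*}$. Cut $[0,\theta_*]$ into $N=\lceil\theta_*/\eps\rceil\le3\sqrt{u_*}/\eps$ equal pieces. On one piece $[\theta_0,\theta_1]$, the function $\omega(\sin^2\theta)$ increases by at least $\omega(u_*)/N$. With $u_i=\sin^2\theta_i$ and $z_i=\omega(u_i)$, we obtain
\[
\Delta:=z_1-z_0\ge\frac{\Omega(\eps^2)}3,\qquad
H^2\big(\mathrm{Bern}(u_0),\mathrm{Bern}(u_1)\big)=2-2\cos(\theta_1-\theta_0)\le\eps^2.
\]

\paragraph{Step (II): the family.}
Let $m=(z_0+z_1)/2$ and $d=\Delta/16$. The intervals $A=[0,m)$ and $D=[m,m+d)$ lie in $[0,1]$. For $i=0,1$, define
\[
p^{(i)}=u_i\Unif(A)+(1-u_i)\Unif(D),\qquad
q^{(i)}=z_i\Unif(A)+(1-z_i)\Unif(D).
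\]
Then $q^{(i)}\in\cB(p^{(i)})$ and $H^2(p^{(0)},p^{(1)})\le\eps^2$.

Let $\gamma=\min\{\alpha,1-\alpha\}$, and cut $[0,\gamma)$ into $K=\lceil4n\eps^2\rceil$ equal cells. For $\sigma\in\{0,1\}^K$, let $P_\sigma$ have conditional law $p^{(\sigma_k)}$ on cell $k$ and $\mu$ on $[\gamma,1]$. Define $Q_\sigma\in\cP(\rho;P_\sigma)$ in the same way from the $q^{(i)}$. Let $\mathcal F=\{P_\sigma\}$, and let $\hat p$ be the conditional density for $\sigma=0$. Every member of $\mathcal F$ meets the Hellinger constraint.

\paragraph{Step (III): the optimal size.}
Put
\[
J_\sigma=1-\gamma+\frac\gamma K\sum_k\min\{z_{\sigma_k},m\}.
\]
Let $\gamma_0$ be the total length of the cells with $\sigma_k=0$. Output $D$ on those cells and $A\cup D$ on the other cells. On $[\gamma,1]$, use the constant rule $\ell=(\alpha-\gamma_0z_0)/(1-\gamma)$, which lies in $[0,1]$ because $\gamma\le\alpha\le1-\gamma$. The resulting rule has worst-case miscoverage $\alpha$, and computing its size gives
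\begin{equation}\label{eq:oracle}
V^*(P_\sigma)\le J_\sigma-\alpha+\gamma d.
\end{equation}

\paragraph{Step (IV): Assouad's argument.}
Let $a_k(\sigma)$ be the probability, with data from $P_\sigma$, that $y\notin\hat C(x)$ for an independent point $(x,y)$ drawn uniformly from $(\text{cell }k)\times A$. Add the expected size of $\hat C$ to its miscoverage under $Q_\sigma$, which is at most $\alpha$. The region $x\ge\gamma$ contributes exactly $1-\gamma$ to this sum. On the cells, keep only the contribution of $A$. This gives
\begin{align*}
\EE\mu(\hat C(X_{n+1}))+\alpha
&\ge1-\gamma+\frac\gamma K\sum_k\big\{m(1-a_k(\sigma))+z_{\sigma_k}a_k(\sigma)\big\}\\
&=J_\sigma+\frac{\gamma\Delta}{2K}\sum_k\big|a_k(\sigma)-(1-\sigma_k)\big|.
\end{align*}

If $\sigma$ and $\sigma'$ differ only in coordinate $k$, then
\[
|a_k(\sigma)-a_k(\sigma')|\le\mathrm{TV}(P_\sigma^n,P_{\sigma'}^n)\le H(P_\sigma^n,P_{\sigma'}^n)\le\sqrt{n\eps^2/K}\le\tfrac12.
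\]
Hence the average of $|a_k(\sigma)-(1-\sigma_k)|$ over $\sigma$ is at least $1/4$ for each $k$. By \eqref{eq:oracle}, the excess size averaged over $\mathcal F$ is at least
\[
\frac{\gamma\Delta}8-\gamma d=\frac{\gamma\Delta}{16}\ge\frac{\gamma\,\Omega(\eps^2)}{48}.
\]
The maximum over $\mathcal F$ is at least this average. \qed

\end{document}
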